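\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cube}{\{0,1\}^d}

\begin{document}
\begin{frontmatter}
\title{Provable Subexponential Learning of Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distribution-free learning recovers a function from examples drawn from an unknown distribution. We regard a function on $\{0,1\}^d$ as a $d$-order tensor. We show that one-hidden-layer networks of polynomial total weight can be learned under every distribution in time $2^{O(d/\log\log d)}$. The result covers regression with arbitrary labels and PAC learning of majorities of polynomially many arbitrary halfspaces. To our knowledge, no $2^{o(d)}$-time algorithm was known for either task. Time $2^{o(d/\log d)}$ would give a subexponential attack on learning with rounding. The proof uses the fact that a shallow network is a tensor ring (TR) whose slices commute. For general rings, the balanced unfoldings of TR completion give time $2^{d/2+o(d)}$, which also covers context-free grammars and subquadratic formulas over gates of low two-party communication.
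\end{abstract}
\end{frontmatter}

\section{Introduction}

Neural networks represent functions by composing linear forms with scalar nonlinearities. The simplest architecture beyond a single neuron has one hidden layer. Over Boolean inputs it already expresses parities, DNF formulas, intersections of halfspaces and depth-two majority circuits. How fast it can be learned is therefore a basic question of learning theory.

In the distribution-free model \cite{valiant}, the learner sees only random examples from an unknown distribution on $\cube$. Memorization takes time about $2^d$, and cryptographic assumptions exclude polynomial time for shallow networks \cite{ks}. The question is whether time $2^{o(d)}$ is possible. Statistical query algorithms need time $2^{\Omega(d)}$, because the class contains parities \cite{kearns}. The polynomial method learns functions of a few low-weight halfspaces \cite{kos}, but an intersection of two halfspaces can have threshold degree $\Omega(d)$ \cite{sherstov}. Methods from circuit complexity give savings over $2^d$ for several circuit classes \cite{st,cfps}. Recently, Alman, Patel and Servedio \cite{aps} learned any function of $k$ halfspaces in $\mathbb{R}^d$ in time $2^{\sqrt d(\log d)^{O(k)}}$. This was the first subexponential bound even for $k=2$, and it is nontrivial for $k$ up to order $\log d/\log\log d$. Further results treat two halfspaces \cite{two} and intersections with a margin \cite{pv}. When the bottom gates are parities, the method of \cite{bkw,kmv} applies, and Kabanets et al.\ \cite{kklmo} use it to learn subquadratic formulas over parities in time $2^{O(d/\log d)}$. They leave open whether any nontrivial learner exists for general gates of low communication. Karchmer \cite{karchmer} obtains savings from communication bounds, with membership queries and restricted distributions.

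Learning a function on $\cube$ is also a completion problem for a $d$-order tensor. Huang, Liu, Liu and Zhu \cite{source} complete a tensor ring (TR) through its cyclically shifted unfoldings. Their key observation is that every such unfolding inherits low rank and incoherence from the TR factors, so matrix methods apply to it. Balanced unfoldings, as in \cite{square}, then need roughly the square root of the number of entries.

However, that guarantee assumes uniform sampling, the algorithm processes the whole tensor, and the square root $2^{d/2}$ is still exponential. In this paper we use the fact that a shallow network is a TR with commuting unitary slices, a condition that resembles incoherence. This structure is inherited by each unfolding, and also by the tensor that remains after the row modes of the unfolding are eliminated. We can therefore move a short window around the ring and pay only for the rows of one thin unfolding at a time. This gives a distribution-free learner with running time $2^{O(d/\log\log d)}$. On the cube, it also extends subexponential learning to every function of $o(d/\log d)$ halfspaces. When the slices do not commute, balanced unfoldings give time $2^{d/2+o(d)}$, which answers the question of \cite{kklmo} for two-party communication.

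Several ingredients come from other work. The elimination step is an integer version of that of Blum, Kalai and Wasserman \cite{bkw}. Kalai, Mansour and Verbin \cite{kmv} combined it with boosting to learn parities agnostically under any distribution, and theirs is the closest earlier argument. Unequal block lengths and the resulting $\log\log$ saving appear in the attack of Kirchner and Fouque \cite{kf} on learning with errors. Fourier expansions of halfspaces are standard, see \cite{gkm}, and our boosting scheme follows \cite{ttv,ghkrw}. For balanced unfoldings, distribution-free sample bounds are known \cite{hks}, as are nearly linear-time solvers for cut-type relaxations \cite{ak}. We give a direct proof, using a trace potential from robust statistics \cite{dkpp}.

Section~\ref{s:not} fixes notation and the learning model. Section~\ref{s:main} states the results and Section~\ref{s:proof} proves them from four lemmas, whose proofs are in the appendices. Section~\ref{s:app} gives applications and limits, and Section~\ref{s:con} concludes.

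\section{Notations and Preliminaries}\label{s:not}

\subsection{Notations}

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$ and $H_J=\sum_{j=1}^J1/j$. The restriction of a vector $z$ to the coordinates in $S$ is $z_S$. Matrices are bold, $\|\cdot\|_*$ is the nuclear norm, and $\sgn(0)=1$. Given points $x_1,\dots,x_m$, a vector $\rho\in\mathbb{R}^m$ and a function $h$, we write
\[
\langle\rho,h\rangle=\frac1m\sum_{t=1}^m\rho_t\,h(x_t).
\]
Running time counts arithmetic operations. It also bounds the number of examples and the cost of evaluating the learned predictor.

\subsection{Tensor Ring Decomposition}

A TR representation of rank $r$ of a function $f:\cube\to\mathbb{R}$ is
\begin{equation}\label{e:tr}
f(x)=\tr\bigl(\boldsymbol\Sigma\,\mathbf G^{(1)}_{x_1}\cdots\mathbf G^{(d)}_{x_d}\bigr),
\end{equation}
where $\boldsymbol\Sigma$ and the slices $\mathbf G^{(i)}_0,\mathbf G^{(i)}_1$ are complex $r\times r$ matrices. The unfolding along $S\subseteq[d]$ is the matrix of values of $f$ with rows indexed by $x_S$ and columns by $x_{S^c}$. It is \emph{balanced} if $|S|=\lfloor d/2\rfloor$. A \emph{window} is a cyclic interval $\{i,\dots,i+l-1\}$, and its unfolding is the $i$-shifting $l$-matricization of \cite{source}. This matrix has rank at most $r^2$, since a window cuts the ring at two bonds.

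\subsection{Learning Model}

Let $\mathscr A$ be a set of functions $\cube\to[-1,1]$ that is closed under negation. Let $\|f\|_{\mathscr A}$ be the infimum of $\sum_k|c_k|$ over finite expansions $f=\sum_kc_ka_k$ with $a_k\in\mathscr A$.

Fix $s\ge1$ and $\varepsilon,\delta\in(0,1/2)$. The learner receives independent examples $(x,y)$ from an arbitrary distribution on $\cube\times[-1,1]$. It \emph{learns $\mathscr A$ at radius $s$} if, with probability at least $1-\delta$, it outputs $F:\cube\to[-1,1]$ such that
\begin{equation}\label{e:reg}
\E(y-F(x))^2\le\inf_{\|f\|_{\mathscr A}\le s}\E(y-f(x))^2+\varepsilon
\end{equation}
and, when the labels lie in $\{\pm1\}$,
\begin{equation}\label{e:cls}
\Pr(\sgn F(x)\ne y)\le\inf_{\substack{\|f\|_{\mathscr A}\le s\\ yf(x)\ge-1\text{ a.s.}}}\tfrac12\E(1-yf(x))_++\varepsilon .
\end{equation}
If some $f$ of norm at most $s$ has $yf(x)\ge1$ almost surely, then \eqref{e:cls} gives error at most $\varepsilon$, which is PAC learning. If $f$ takes values in $\{\pm1\}$, then $\frac12\E(1-yf)_+=\Pr(f\ne y)$, so \eqref{e:cls} also includes agnostic learning.

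\section{Main Result}\label{s:main}

A one-hidden-layer network and its \emph{total weight} are
\[
f(x)=\sum_ka_k\,\phi_k(w_k\cdot x+b_k),\qquad
V=\sum_k|a_k|\max_{x\in\cube}|\phi_k(w_k\cdot x+b_k)|,
\]
where the activations $\phi_k$ are arbitrary monotone functions. For threshold or sigmoid units, $V\le\sum_k|a_k|$ whatever the hidden weights are. For ReLU units, $V\le\sum_k|a_k|(\|w_k\|_1+|b_k|)$.

Low TR rank alone is unlikely to allow subexponential learning, as Section~\ref{s:lim} explains, so we need a condition on the factors. Call the ring \eqref{e:tr} \emph{flat} if its slices are unitary and commute with each other. Let
\[
\mathscr C=\{x\mapsto\cos(\theta\cdot x+\beta):\ \theta\in\mathbb{R}^d,\ \beta\in\mathbb{R}\}.
\]

\begin{lemma}[Networks are flat rings]\label{l:flat}
The norm $\|f\|_{\mathscr C}$ is the infimum of $\|\boldsymbol\Sigma\|_*$ over flat representations of $f$, and $\|fg\|_{\mathscr C}\le\|f\|_{\mathscr C}\|g\|_{\mathscr C}$. There is $\kappa=O(d\log d)$, $\kappa\ge1$, such that the indicator of every halfspace has norm at most $\kappa$, and every network of total weight $V$ has norm at most $3\kappa V$.
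\end{lemma}

Lemma~\ref{l:flat} reduces networks to the rank-one rings $\chi_\theta(z)=e^{\mathrm i\theta\cdot z}$. Every unfolding of $\chi_\theta$ is an outer product of vectors with entries of modulus one. Multiplying an entry by the conjugate of another entry in the same row therefore cancels the row factor. What remains is $\chi_\theta(z-z')$, an entry of a flat ring on the other modes.

We apply this operation to data without knowing $\theta$. A \emph{list} is a finite family of triples $(p_t,z_t,\sigma_t)$ with $p_t>0$, $\sum_tp_t\le1$, $z_t\in\mathbb{Z}^d$ and $\sigma_t\in\{\pm1\}$. Its correlation with $\chi_\theta$ is $c(\theta)=\sum_tp_t\sigma_t\chi_\theta(z_t)$. To \emph{eliminate a window} $W$:
\begin{enumerate}
\item Group the triples by $(z_t)_W$, that is, by their row in the unfolding along $W$.
\item In each nonempty row, draw one pivot $u$ with probability proportional to $p_u$.
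\item Replace every triple $t$ in that row, including the pivot, by $(p_t,\,z_t-z_u,\,\sigma_t\sigma_u)$.
\end{enumerate}

\begin{lemma}[Correlation is inherited]\label{l:elim}
Let $c'(\theta)$ be the correlation after a window is eliminated. For every list, every window and every $\theta$, the number $\E\,c'(\theta)$ is real and at least $|c(\theta)|^2$.
\end{lemma}

Lemma~\ref{l:elim} assumes nothing about the points or their signs, and its loss does not depend on the number of rows. Applying it to $J$ consecutive windows gives the main theorem.

\begin{theorem}[Learning flat rings]\label{t:flat}
For every integer $J\ge1$, the set $\mathscr C$ can be learned at radius $s$ in time
\[
2^{d/H_J}\,(2s/\varepsilon)^{O(2^J)}\,\mathrm{poly}(d,\log(1/\delta)),
\]
where the implied constants are absolute.
\end{theorem}

Since $H_4>2$, four windows already improve on the square-root exponent. For $\delta\ge2^{-d}$, two other choices of $J$ are useful.
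\begin{itemize}
\item If $\log(s/\varepsilon)=O(d^{1-c})$ for a constant $c\in(0,1)$, take $J=\lfloor\frac c2\log_2d\rfloor$. Then $H_J=\ln\ln d+O(1)$, the second factor is $2^{O(d^{1-c/2})}$, and the time is
\begin{equation}\label{e:time}
2^{(1+o(1))\,d/\ln\ln d}.
\end{equation}
\item If $\log(s/\varepsilon)=o(d)$, take $J=\lfloor\frac12\log_2(d/\log_2(2s/\varepsilon))\rfloor$. Then $J\to\infty$ and the time is $2^{o(d)}$.
\end{itemize}

\begin{corollary}[Learning shallow networks]\label{c:net}
Let $V\ge1$, $V/\varepsilon\le2^{d^{1-c}}$ for a constant $c\in(0,1)$, and $\delta\ge2^{-d}$. Under every distribution, the following tasks can be solved in time \eqref{e:time}.
\begin{enumerate}
\item[(i)] For arbitrary labels in $[-1,1]$, match the squared loss of the best network of total weight at most $V$, up to $\varepsilon$.
\item[(ii)] If such a network classifies the examples with margin $1$, reach classification error $\varepsilon$.
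\item[(iii)] PAC learn a majority of at most $V$ arbitrary halfspaces to error $\varepsilon$.
\end{enumerate}
The time is $2^{o(d)}$ whenever $V/\varepsilon=2^{o(d)}$.
\end{corollary}

Parts (i) and (ii) follow by taking $s=3\kappa V$. For (iii), if $y=\sgn\sum_kh_k(x)$ with $h_k\in\{\pm1\}$, then $1+2\sum_kh_k$ has margin $1$ and total weight at most $2V+1$.

When the slices do not commute, we return to balanced unfoldings. Let $\mathfrak S$ be a given family of subsets of $[d]$ of size $\lfloor d/2\rfloor$. Let $\mathscr B$ consist of the functions $u(x_S)v(x_{S^c})$, where $S\in\mathfrak S$ and $u,v$ are arbitrary functions with values in $[-1,1]$.

\begin{theorem}[Learning general rings]\label{t:bal}
The set $\mathscr B$ can be learned at radius $s$ in time
\[
2^{d/2}\,\mathrm{poly}(|\mathfrak S|,s,d,1/\varepsilon,\log(1/\delta)).
\]
If $\mathfrak S$ contains a window, every $f:\cube\to[-1,1]$ of TR rank $r$ has $\|f\|_{\mathscr B}\le r^2$.
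\end{theorem}

\section{Architecture of the Proof}\label{s:proof}

Both algorithms fit the sample until the residual is nearly orthogonal to every element of $\mathscr A$. Such a residual certifies that no function of small norm fits much better. The next lemma isolates the step that is needed to reach it.

\begin{lemma}[Boosting]\label{l:boost}
Let $\gamma=\varepsilon/(16s)$ and $0<\alpha\le\gamma$. Let $\mathscr H$ be a finite set of functions $\cube\to[-1,1]$. Suppose that a randomized procedure takes any points $x_1,\dots,x_m$ and any $\rho\in[-1,1]^m$, and returns $h\in\mathscr H$. Suppose also that $\Pr(\langle\rho,h\rangle\ge\alpha)\ge\alpha$ whenever $\langle\rho,a\rangle\ge\gamma$ for some $a\in\mathscr A$. Then $\mathscr A$ can be learned at radius $s$ from
\[
m=O\bigl(\varepsilon^{-2}(\alpha^{-2}\ln(|\mathscr H|+3)+s^4\ln(1/\delta))\bigr)
\]
examples. The learner makes $O(\alpha^{-3}\ln(1/(\alpha\delta)))$ calls, each followed by an evaluation on the sample and $O(m)$ further operations. Its output is built from at most $\alpha^{-2}$ members of $\mathscr H$.
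\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:flat}]
We construct the procedure of Lemma~\ref{l:boost} with $\alpha=\gamma^{2^J}/2$.

\emph{Windows.} Put $Q_1=\cube$ and $Q_{j+1}=Q_j-Q_j$. For $j\ge2$ we have $Q_j=\{-2^{j-2},\dots,2^{j-2}\}^d$. Hence, for every $j\ge1$, a coordinate takes $2^{j-1}+1\le2^j$ values on $Q_j$. Set
\[
l_j=\Bigl\lceil\frac{d}{jH_J}\Bigr\rceil,\qquad j=1,\dots,J.
\]
These lengths sum to at least $d$. So $[d]$ splits into consecutive windows $W_1,\dots,W_J$ with $|W_j|\le l_j$, some of which may be empty. The unfolding of $Q_j$ along $W_j$ has at most
\[
2^{jl_j}\le M:=2^{d/H_J+J}
\]
rows.

\emph{Hypotheses.} A member $h$ of $\mathscr H$ is given by $J$ tables. Table $j$ has one cell for each row of the unfolding of $Q_j$ along $W_j$. A cell is empty or holds a pair $(z',\sigma')\in Q_j\times\{\pm1\}$.

To compute $h(x)$, start from $(z,\sigma)=(x,1)$. For $j=1,\dots,J$, look up $z_{W_j}$ in table $j$. If the cell is empty, return $0$. Otherwise replace $(z,\sigma)$ by $(z-z',\sigma\sigma')$, so that now $z\in Q_{j+1}$. After the last table, return $\sigma$. This takes $O(dJ)$ operations, and
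\begin{equation}\label{e:count}
\ln|\mathscr H|\le JM\ln(1+2^{Jd+1})=O(J^2dM).
\end{equation}

\emph{Procedure.} Form the list of triples $(|\rho_t|/m,\ x_t,\ \sgn\rho_t)$ over all $t$ with $\rho_t\ne0$. Eliminate $W_1,\dots,W_J$ in this order. In table $j$, record the vector and sign of each pivot drawn at step $j$, and leave the other cells empty. Return the resulting $h$. The cost is $O(dJ(m+M))$.

\emph{Correlation.} Suppose that $\langle\rho,\cos(\theta\cdot x+\beta)\rangle\ge\gamma$. Let $c_j$ be the correlation of the list with $\chi_\theta$ after $j$ steps. Then $|c_0|\ge\operatorname{Re}(e^{\mathrm i\beta}c_0)\ge\gamma$. Apply Lemma~\ref{l:elim} conditionally on the first $j-1$ steps. It shows that $\E c_j$ is real and
\[
\E c_j\ge\E|c_{j-1}|^2\ge|\E c_{j-1}|^2 .
\]
By induction, $\E c_J\ge\gamma^{2^J}=2\alpha$.

Step $j$ makes every vector vanish on $W_j$, and later subtractions preserve this. After $J$ steps, all vectors are therefore zero. The computation of $h(x_t)$ meets exactly the pivots that were applied to triple $t$, so the final sign of this triple is $\sgn(\rho_t)h(x_t)$. Thus
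\[
c_J=\sum_t\frac{|\rho_t|}{m}\sgn(\rho_t)\,h(x_t)\,\chi_\theta(0)=\langle\rho,h\rangle .
\]
This quantity is at most $1$ and has mean at least $2\alpha$. Hence it is at least $\alpha$ with probability at least $\alpha$.

Lemma~\ref{l:boost} now applies. By \eqref{e:count}, the sample size and the total time are at most
\[
M\cdot\mathrm{poly}(d,J,1/\alpha,\log(1/\delta)).
\]
Finally, $2^J$ and $1/\alpha$ are both at most $(2s/\varepsilon)^{O(2^J)}$.
\end{proof}

For Theorem~\ref{t:bal}, even writing down an unfolding would cost $2^d$. We need a procedure whose cost is linear in the number of rows, columns and examples.

\begin{lemma}[Balanced unfolding]\label{l:bal}
Let $|S|=\lfloor d/2\rfloor$, $\rho\in[-1,1]^m$ and $0<\gamma\le1$. Suppose that $\langle\rho,u(x_S)v(x_{S^c})\rangle\ge\gamma$ for some $u,v$ with values in $[-1,1]$. In time $(m+2^{d/2})\,\mathrm{poly}(d/\gamma)$ one can find, with probability at least $1/2$, functions $u',v'$ with values in $\{\pm1\}$ such that $\langle\rho,u'(x_S)v'(x_{S^c})\rangle\ge\alpha$. Here $\alpha\le\gamma$ depends only on $d$ and $\gamma$, and $1/\alpha\le\mathrm{poly}(d/\gamma)$.
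\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:bal}]
Run the procedure of Lemma~\ref{l:bal} for each $S\in\mathfrak S$ and keep the best output. The possible outputs form a set $\mathscr H$ with $\ln|\mathscr H|=O(2^{d/2}+\ln|\mathfrak S|)$. Lemma~\ref{l:boost} gives the running time.

For the last claim, the unfolding along the window has rank $k\le r^2$. Choose a $k\times k$ submatrix with the largest absolute determinant. By Cramer's rule, every row of the unfolding is a combination of the $k$ chosen rows with coefficients in $[-1,1]$. So $f$ is a sum of $k$ members of $\mathscr B$.
\end{proof}

\section{Applications and Limits}\label{s:app}

In this section $c\in(0,1)$ is a constant, and $1/\varepsilon$ and $1/\delta$ are polynomial in $d$.

\subsection{Deep Networks and Formulas}

\begin{corollary}\label{c:deep}
Consider Boolean functions of $k$ halfspaces, and classifiers computed by feedforward networks of $k$ ReLU or threshold neurons with a threshold output. The depth and the weights are arbitrary. Both classes can be agnostically learned on $\cube$ in time \eqref{e:time} if $k\le d^{1-c}$, and in time $2^{o(d)}$ if $k=o(d/\log d)$.
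\end{corollary}

\begin{proof}
Fix a pattern of signs for the $k$ pre-activations. Replace each neuron by the linear or constant branch that the pattern selects. All pre-activations become affine in $x$. By induction along the network, $x$ has this pattern exactly when these $k$ affine functions have the prescribed signs. By Lemma~\ref{l:flat}, the indicator of the pattern has norm at most $\kappa^k$. The classifier is constant on each pattern, so its norm is at most $(2\kappa)^k=2^{O(k\log d)}$. The same count applies to a function of $k$ halfspaces. Now use Theorem~\ref{t:flat}.
\end{proof}

\begin{corollary}\label{c:form}
De Morgan formulas with $L\le d^{2-c}$ leaves can be PAC learned
\begin{enumerate}
\item[(i)] in time \eqref{e:time}, if the leaves are halfspaces;
\item[(ii)] in time $2^{d/2+o(d)}$, if the leaves have randomized communication complexity $d^{o(1)}$ between the two halves of the input.
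\end{enumerate}
\end{corollary}

\begin{proof}
For every formula with $L$ leaves, there is a multilinear polynomial $p$ of degree $D=O(\sqrt L)$ that is within $1/3$ of the formula's $\pm1$ value on all of $\{\pm1\}^L$ \cite{reichardt}; see also \cite[Section 1.2]{kklmo}. It has at most $(L+1)^D$ coefficients, each of magnitude at most $4/3$. Suppose that every leaf has norm at most $\lambda\ge1$ in a submultiplicative norm. Substituting the leaves in $p$ gives a function of norm at most $2((L+1)\lambda)^D$ and margin at least $2/3$.

For (i), use $\|\cdot\|_{\mathscr C}$ with $\lambda=2\kappa+1$. After rescaling to margin $1$, we have $\log s=O(d^{1-c/2}\log d)$.

For (ii), let $\mathfrak S$ contain only the first half of the coordinates. Then $\|\cdot\|_{\mathscr B}$ is submultiplicative. Amplify each protocol to error $1/(10L)$, at cost $R=d^{o(1)}$. For fixed coins, a protocol computes a signed sum of $2^{O(R)}$ indicators of rectangles, so we may take $\lambda=2^{O(R)}$. Substitute the protocols in $p$ and average over the coins. The result has norm $2^{o(d)}$ and margin at least $\frac9{10}\cdot\frac23-\frac1{10}\cdot\frac43>\frac13$. Rescale and apply Theorem~\ref{t:bal}.
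\end{proof}

The exponent in (ii) is optimal. The class contains every function of the first half of the input, so $\Omega(2^{d/2})$ examples are necessary.

\subsection{Context-free Grammars}

\begin{corollary}
The strings of length $d$ generated by a possibly ambiguous grammar over $\{0,1\}$, in Chomsky normal form with $g$ nonterminals, can be PAC learned in time $2^{d/2}(gd)^{O(\log d)}$.
\end{corollary}

\begin{proof}
Every parse tree has at most $\log_2d$ disjoint subtrees with exactly $\lfloor d/2\rfloor$ leaves in total. To see this, suppose that $\mu\ge1$ leaves are needed from a tree with more than $\mu$ leaves. Take a minimal subtree with more than $\mu$ leaves. Its children have $a\ge b$ leaves, with $a\le\mu<a+b$. Select the larger child. The remaining demand $\mu-a$ is less than both $b$ and $\mu/2$, so we can continue in the smaller child.

Call a \emph{pattern} a set of at most $\log_2d$ disjoint intervals of total length $\lfloor d/2\rfloor$, each labelled by a nonterminal. A string fits the pattern if two conditions hold. First, each nonterminal derives the substring in its interval. Second, the start symbol derives the string with those substrings replaced by their nonterminals.

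If $S$ is the union of the intervals, the first condition depends only on $x_S$ and the second only on $x_{S^c}$. A string is in the language exactly when it fits some pattern. There are $(gd)^{O(\log d)}$ patterns. Let $\mathfrak S$ be the family of their unions, and let $f(x)$ be twice the number of patterns that $x$ fits, minus one. Then $f$ has margin $1$ and $\|f\|_{\mathscr B}\le(gd)^{O(\log d)}$, so Theorem~\ref{t:bal} applies.
\end{proof}

\subsection{How Far the Bounds Can Be Improved}\label{s:lim}

The exponent in Corollary~\ref{c:net} is optimal up to a logarithmic factor, unless learning with rounding \cite{bpr} can be solved in subexponential time. Let $q=k^{\Theta(1)}$ be a power of two and fix a secret $\xi\in\mathbb{Z}_q^k$. Label a uniform $a\in\mathbb{Z}_q^k$ by whether $a\cdot\xi\bmod q$ is below $q/2$. Write $a$ as a string $x$ of $d=k\log_2q$ bits. Then $a\cdot\xi\equiv w\cdot x\pmod q$ for some $w\in\{0,\dots,q-1\}^d$. As the integer $w\cdot x$ runs through $[0,dq)$, the label changes fewer than $2d$ times. So the label equals a threshold network of total weight $O(d)$. A learner with time $2^{o(d/\log d)}$ would predict it in time $2^{o(k)}$, whereas the known attacks take time $2^{\Theta(k)}$. This holds even for noiseless labels and the uniform distribution. In particular, bounds of the form $2^{\tilde O(\sqrt d)}$, known for intersections of two halfspaces, should not be expected for networks.

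Commutativity also appears necessary for passing the square root. Let $n$ be a power of two and $u\in\{\pm1\}^n$. Encode $(i_1,\dots,i_k)\in[n]^k$ by $d=k\log_2n$ bits. The function $u_{i_1}\cdots u_{i_k}$ has TR rank at most $2n$, because a left-to-right computation stores only a sign and the bits read so far of the current index. Suppose that rings of rank $r$ with values in $\{\pm1\}$ could be agnostically learned in time $2^{(1/2-c)d}\,\mathrm{poly}(r,d)$. Then noisy $k$-XOR could be learned with time and sample size $n^{(1/2-c)k+O(1)}$. For large constant $k$, this contradicts the conjectured threshold $n^{k/2}$ for efficient algorithms \cite{fpv}.

\section{Conclusion}\label{s:con}

We studied distribution-free learning of tensor rings. For flat rings, eliminating windows one after another gives a $2^{O(d/\log\log d)}$-time learner, so one-hidden-layer networks of polynomial total weight are learnable on the cube in subexponential time. For general rings, balanced unfoldings give the exponent $d/2$. The learners are improper and the guarantees are asymptotic; we report no experiments. Two questions remain open. One is the gap between the exponents $d/\log\log d$ and $d/\log d$. The other is classification by polynomially wide networks with no margin at the output, since Corollary~\ref{c:deep} removes the margin only for $o(d/\log d)$ neurons.

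\appendix

\section{Proof of Lemma~\ref{l:flat}}

Commuting unitary matrices are diagonal in a common orthonormal basis. In this basis, a flat ring reads
\[
f(x)=\sum_k\Sigma_{kk}\,e^{\mathrm i(\theta_k\cdot x+\beta_k)},\qquad\sum_k|\Sigma_{kk}|\le\|\boldsymbol\Sigma\|_* .
\]
Taking real parts gives $\|f\|_{\mathscr C}\le\|\boldsymbol\Sigma\|_*$. Conversely, each cosine is the average of two exponentials. So an expansion with coefficients $c_k$ gives a diagonal flat ring with $\|\boldsymbol\Sigma\|_*=\sum_k|c_k|$. Submultiplicativity follows from $2\cos a\cos b=\cos(a+b)+\cos(a-b)$.

On $\cube$, every open or closed halfspace can be written as $w\cdot x\ge b$ with integers $w_i,b$ of magnitude $2^{O(d\log d)}$ \cite{mtt}. Choose an integer $N=2^{O(d\log d)}$ larger than $2\|w\|_1+1$. The indicator of the halfspace is then $g(w\cdot x\bmod N)$, where $g$ is the indicator of a cyclic interval in $\mathbb{Z}_N$. Expand $g(t)=\sum_{k=0}^{N-1}\hat g(k)e^{2\pi\mathrm ikt/N}$. We have $|\hat g(0)|\le1$. For $0<k<N$, summing a geometric series gives
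\[
|\hat g(k)|\le\frac1{N\sin(\pi k/N)}\le\frac1{2\min(k,N-k)} .
\]
Hence the norm of the indicator is at most $\sum_k|\hat g(k)|\le2+\ln N=O(d\log d)$. This defines $\kappa$.

Finally, let $t_1<\dots<t_K$ be the values of $w\cdot x+b$ on the cube. Then
\[
\phi(w\cdot x+b)=\phi(t_1)+\sum_{j=2}^K\bigl(\phi(t_j)-\phi(t_{j-1})\bigr)\mathbf 1[w\cdot x+b\ge t_j].
\]
For monotone $\phi$, the absolute values of the coefficients sum to at most $3\max_j|\phi(t_j)|$. Summing over the hidden units gives the bound $3\kappa V$. \qed

\section{Proof of Lemma~\ref{l:elim}}

For a nonempty row $b$, put $P_b=\sum_{t\in b}p_t$ and $c_b=\sum_{t\in b}p_t\sigma_t\chi_\theta(z_t)$. Let $u(b)$ be its pivot. Since $\chi_\theta(z-z')=\chi_\theta(z)\overline{\chi_\theta(z')}$,
\[
c'(\theta)=\sum_bc_b\,\sigma_{u(b)}\overline{\chi_\theta(z_{u(b)})}.
\]
The pivot equals $t$ with probability $p_t/P_b$, so the factor multiplying $c_b$ has mean $\overline{c_b}/P_b$. By the Cauchy--Schwarz inequality and $\sum_bP_b\le1$,
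\[
\E\,c'(\theta)=\sum_b\frac{|c_b|^2}{P_b}\ge\Bigl(\sum_b|c_b|\Bigr)^2\ge|c(\theta)|^2 .
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{l:boost}}

Draw $m$ examples and write $\hat\E$ for the sample mean. Let $T=\lfloor\alpha^{-2}\rfloor$, and start from $F=0$.

At each stage, put $\rho_t=(y_t-F(x_t))/2\in[-1,1]$. The candidates are $-F$, $-\sgn F$, and the outputs of $\lceil\alpha^{-1}\ln(2(T+1)/\delta)\rceil$ independent calls to the procedure. If some candidate $h$ has $\langle\rho,h\rangle\ge\alpha$, replace $F$ by $F+\alpha h$, clipped to $[-1,1]$. Otherwise stop.

Clipping does not increase the squared loss. So an update lowers $\hat\E(y-F)^2$ by at least $4\alpha\langle\rho,h\rangle-\alpha^2\ge3\alpha^2$. The loss starts at $1$ or less, so there are at most $T$ updates.

At a stage where some $a\in\mathscr A$ has $\langle\rho,a\rangle\ge\gamma$, the algorithm stops with probability at most $\delta/(2(T+1))$. Hence, with probability at least $1-\delta/2$, the final residual satisfies
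\begin{equation}\label{e:cert}
\langle\rho,-F\rangle\le\gamma,\qquad\langle\rho,-\sgn F\rangle\le\gamma,\qquad\langle\rho,f\rangle\le s\gamma
\end{equation}
for every $f$ with $\|f\|_{\mathscr A}\le s$. For such $f$, convexity and \eqref{e:cert} give
\[
\hat\E(y-F)^2-\hat\E(y-f)^2\le4\langle\rho,f-F\rangle\le8s\gamma=\varepsilon/2 .
\]

Now let $y\in\{\pm1\}$ and $yf\ge-1$. We claim that, pointwise,
\[
1-|F|\le(1-yf)_++(y-F)f .
\]
If $|f|\le1$, the right side is $1-Ff\ge1-|F|$. If $yf>1$, it is $(1-yF)\,yf\ge1-|F|$. We also have $2\cdot\mathbf 1[\sgn F\ne y]=1-|F|-(y-F)\sgn F$. Together with \eqref{e:cert}, these give
\begin{align*}
\hat\E\,\mathbf 1[\sgn F\ne y]&\le\tfrac12\hat\E(1-yf)_++\langle\rho,f\rangle+\langle\rho,-\sgn F\rangle\\
&\le\tfrac12\hat\E(1-yf)_++\varepsilon/2 .
\end{align*}

It remains to pass to the distribution. The output is determined by its sequence of updates. It therefore lies in a set of at most $(|\mathscr H|+3)^T$ functions that does not depend on the sample. For each of \eqref{e:reg} and \eqref{e:cls}, fix in advance a comparator within $\varepsilon/8$ of the infimum. A comparator satisfies $|f|\le s$, so its losses are at most $4s^2$. The losses of $F$ are at most $4$. For the stated $m$, Hoeffding's inequality and a union bound show that all these sample means are within $\varepsilon/8$ of their expectations, with probability at least $1-\delta/2$. The total excess is at most $\varepsilon/2+3\varepsilon/8<\varepsilon$. \qed

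\section{Proof of Lemma~\ref{l:bal}}

\emph{Setup.} Let $\mathbf R$ be the unfolding of the residual, so that $R_{ab}$ is the sum of $\rho_t/m$ over all $t$ with $(x_t)_S=a$ and $(x_t)_{S^c}=b$. Put
\[
\mathbf C=\frac12\begin{pmatrix}\mathbf 0&\mathbf R\\ \mathbf R^{\mathrm T}&\mathbf 0\end{pmatrix}.
\]
This matrix has order $N=2^{\lfloor d/2\rfloor}+2^{\lceil d/2\rceil}$ and at most $2m$ nonzero entries. The vector $w^*=(u,v)$ satisfies $w^{*\mathrm T}\mathbf Cw^*\ge\gamma$. It suffices to find $w\in[-1,1]^N$ with $w^{\mathrm T}\mathbf Cw\ge\alpha$. Indeed, the form is bilinear in the two halves of $w$, so each half in turn can be replaced by signs without lowering it.

Let $\pi_a=\sum_b|C_{ab}|$, so that $\sum_a\pi_a\le1$, and discard indices with $\pi_a=0$. Put $Z_{ab}=C_{ab}/\sqrt{\pi_a\pi_b}$. The spectral norm of $\mathbf Z$ is at most $1$, because
\[
|\xi^{\mathrm T}\mathbf Z\xi|\le\frac12\sum_{a,b}|C_{ab}|\Bigl(\frac{\xi_a^2}{\pi_a}+\frac{\xi_b^2}{\pi_b}\Bigr)=\|\xi\|^2 .
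\]
Define the parameters
\begin{gather*}
\ell=\Bigl\lceil\frac3\gamma\ln\frac{32N}\gamma\Bigr\rceil,\qquad L=2\ln(48N),\qquad\eta=\frac{\gamma^2}{2048L},\\
G=\Bigl\lceil\frac{\ln(4^\ell N)}\eta\Bigr\rceil+1,\qquad T=48G,\qquad K=\frac{4T}\gamma,\qquad\alpha=\frac\gamma{16K}.
\end{gather*}
The numbers $\ell$, $T$ and $1/\alpha$ are polynomial in $d/\gamma$.

\emph{Algorithm.} Maintain a set $U$ of indices, initially all of them. Let $\mathbf Z_U$ be the principal submatrix on $U$, and let $\mathbf A_U=\mathbf I+\mathbf Z_U\succeq0$. Repeat the following $T$ times.
\begin{enumerate}
\item Draw a uniform sign vector $g$ on $U$ and compute $\xi=\mathbf A_U^\ell g$. If $\xi=0$, skip the round.
\item Let $B=\{a\in U:\xi_a^2>K\pi_a\|\xi\|^2\}$.
\item Record the candidate $w\in[-1,1]^N$ with $w_a=\xi_a/(\sqrt{K\pi_a}\,\|\xi\|)$ on $U\setminus B$ and $w_a=0$ elsewhere.
\item Remove $B$ from $U$.
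\end{enumerate}
Return the best candidate. The cost is dominated by $O(T\ell)$ sparse matrix--vector products.

\emph{Potential.} Let $\tau_a=(\mathbf A_U^{2\ell})_{aa}$ and $\Phi(U)=\tr\mathbf A_U^{2\ell}=\sum_{a\in U}\tau_a$. Initially $\Phi\le4^\ell N$.

Each round removes $\pi$-mass at most $1/K$, so the total removed mass is at most $\gamma/4$. The restriction of $w^*$ to $U$ therefore always has value at least $\gamma/2$. The vector $(\sqrt{\pi_a}\,w^*_a)_{a\in U}$ has norm at most $1$, so $\lambda_{\max}(\mathbf Z_U)\ge\gamma/2$ and
\begin{equation}\label{e:low}
\Phi(U)\ge(1+\gamma/2)^{2\ell}\ge1 .
\end{equation}
For a unit vector $e$, Jensen's inequality gives $(e^{\mathrm T}\mathbf A_Ue)^{2\ell}\le e^{\mathrm T}\mathbf A_U^{2\ell}e$. Sum this over an orthonormal eigenbasis of $\mathbf A_{U\setminus B}$, padded with zeros. We obtain
\begin{equation}\label{e:drop}
\Phi(U\setminus B)\le\Phi(U)-\sum_{a\in B}\tau_a .
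\end{equation}
In particular, $\Phi$ never increases.

\emph{Good rounds.} Call a round good if $\|\xi\|^2\ge\Phi/2$ and $\xi_a^2\le L\tau_a$ for all $a\in U$. We have $\E\|\xi\|^2=\Phi$ and $\E\|\xi\|^4\le\Phi^2+2\tr\mathbf A_U^{4\ell}\le3\Phi^2$. By the Paley--Zygmund inequality, the first condition has probability at least $1/12$. By Hoeffding's inequality, the second fails with probability at most $2Ne^{-L/2}=1/24$. So, given the past, each round is good with probability at least $1/24$. The waiting time for $G$ good rounds is then dominated by a variable of mean $24G$. By Markov's inequality, at least $G$ of the $T$ rounds are good with probability at least $1/2$.

Consider a good round. The projection of $\xi$ onto the eigenspaces of $\mathbf Z_U$ with eigenvalue below $\gamma/4$ has squared norm at most $N(1+\gamma/4)^{2\ell}$. By \eqref{e:low}, its share of $\|\xi\|^2$ is at most
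\[
2N\Bigl(\frac{1+\gamma/4}{1+\gamma/2}\Bigr)^{2\ell}\le2Ne^{-\gamma\ell/3}\le\frac\gamma{16}.
\]
Hence $\xi^{\mathrm T}\mathbf Z_U\xi\ge\frac\gamma8\|\xi\|^2$. There are two cases.

If $\|\xi_B\|\le\frac\gamma{32}\|\xi\|$, zeroing the coordinates in $B$ changes this form by at most $2\|\xi_B\|\|\xi\|\le\frac\gamma{16}\|\xi\|^2$. The candidate then has $w^{\mathrm T}\mathbf Cw\ge\gamma/(16K)=\alpha$.

Otherwise $\sum_{a\in B}\tau_a\ge\|\xi_B\|^2/L\ge\eta\Phi$, and by \eqref{e:drop} the potential shrinks by a factor $1-\eta$. If this happened in $G$ rounds, we would have $\Phi\le4^\ell Ne^{-\eta G}<1$, contrary to \eqref{e:low}. So among any $G$ good rounds, one produces a candidate of value at least $\alpha$. \qed

\end{document}
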